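\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LRZ}{\mathcal{L}_{\R,\Z}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\fract}{\mathrm{frac}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reach}[1]{\Rightarrow^{*}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\title{Reachability in Timed Automata\\ via Integer Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary reachability relation of a timed automaton without diagonal
constraints is defined by an existential formula of linear arithmetic
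over the reals and integers, computable in exponential time. We give a
short proof of this known theorem. An explicit change of time scale
turns the source and target valuations into integer vectors, and
reachability between integer vectors can be read off the classical
region graph. Under the usual convention that one clock is never
reset, the resulting formula is quantifier-free.
\end{abstract}

\section{Introduction}

The region graph of Alur and Dill~\cite{AD94} tells us which locations
of a timed automaton are reachable. Parametric verification often
needs more, namely the exact relation between the clock values at the
two ends of a run. Comon and Jurski~\cite{CJ99} proved that this
\emph{binary reachability relation} is effectively definable in linear
arithmetic over the reals and integers. Quaas, Shirmohammadi, and
Worrell~\cite{QSW17} showed that an existential formula for it can be
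computed in exponential time.

The obstacle to using the region graph for this purpose is that it
forgets how the final fractional parts of the clocks depend on the
initial ones. The proofs in~\cite{QSW17,FQSW20} therefore carry this
information along the run, in a symbolic construction designed for the
task. We show that it need not be carried at all, because the
fractional parts at both ends can be made zero.

Our proof has two steps.
\begin{itemize}
\item Let $\A$ have $n$ clocks, one of which is never reset. From any
  valuations $\nu,\nu'$ we obtain integer vectors $u,u'$, by a closed
  formula that does not involve the edges of $\A$. There is a run from
  $\nu$ to $\nu'$ in $\A$ exactly when there is a run from $u$ to $u'$
  after all constants of $\A$ have been multiplied by $2n+2$.
\item In a run between integer vectors, the last reset of each clock
  occurs at an integer time. Cutting at these resets leaves at most
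  $n$ pieces, whose durations determine the final clock values. The
  possible durations of each piece are the word lengths of a unary
  finite automaton.
\end{itemize}
This proves the definability theorem of~\cite{QSW17}, including its
time bound. It also gives the quantifier-free version that is
announced without proof in a footnote there. We do not consider the
model-checking results of that paper.

\subsection{Related Work}

The closest work, and the simplest earlier proof that we know, is due
to Fr\"anzle, Quaas, Shirmohammadi, and Worrell~\cite{FQSW20}. They add
$n+1$ clocks to memorise the initial valuation. They then build an
infinite automaton whose states record integer parts, a zone of
fractional parts, and a prophecy about future resets, and they prove
it sound and complete. Finally they take a finite quotient and apply a
quantitative form of Parikh's theorem. Our first step removes the need
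for memorisation and for zones, so that no new abstraction has to be
defined and verified. We use only the textbook region graph and an
elementary fact on unary automata. The idea of recovering a clock
value by counting from its last reset is taken
from~\cite{QSW17,FQSW20}.

Other descriptions of the relation were given by Dima~\cite{Dima02}
and by Kr\v{c}\'al and Pel\'anek~\cite{KP05}, and for automata with a
stack by Dang~\cite{Dang03} and by Clemente and
Lasota~\cite{CL18,CL21}. Representing clocks by their reset times is
standard; see~\cite{Dima02,CL18}. The fact that only the relative
order of certain fractional parts matters already underlies the
patterns of~\cite{Dang03} and the clock difference relations
of~\cite{KP05,CL21}.

Lemma~\ref{lem:retime} below is the known invariance of runs under
\emph{timed automorphisms}~\cite{FHL10,BL12,CLP20}, combined with the
scaling of constants from~\cite{AD94}. Our contribution is to use this
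invariance to reduce the whole relation to its integer points.
Digitisation~\cite{HMP92} rounds every event of a run and can fail for
strict guards, whereas we round only the endpoints. Measuring time
with a ticking clock is a standard device, and the durations of runs
between regions were described arithmetically in~\cite{BDR08}.

\subsection{Organisation}

Section~\ref{sec:defs} states the theorem. Sections~\ref{sec:round}
and~\ref{sec:int} carry out the two steps and assemble the formula.
The appendix recalls a proof of the fact on unary automata and refines
the time bound.

\section{Main Definitions and Results}\label{sec:defs}

\subsection{Timed Automata}

We use the model of~\cite{QSW17}. A \emph{timed automaton} $\A$ has
finitely many locations, clocks $x_1,\ldots,x_n$, and finitely many
edges $\tuple{\ell,g,\lambda,\ell'}$. Here $\ell,\ell'$ are locations
and $\lambda$ is the set of clocks that the edge \emph{resets}. The
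\emph{guard} $g$ is a possibly empty conjunction of constraints
$x_i\sim k$ with ${\sim}\in\{<,=,>\}$ and $k\in\N$. In particular,
there are no diagonal constraints.

A \emph{configuration} $\tuple{\ell,\nu}$ pairs a location with a
\emph{valuation} $\nu\in\R_{\geq0}^n$. A \emph{delay transition} adds
the same $d\geq0$ to all clocks and keeps the location. A
\emph{discrete transition} along $\tuple{\ell,g,\lambda,\ell'}$ is
enabled in $\tuple{\ell,\nu}$ if $\nu$ satisfies $g$; it sets the
clocks in $\lambda$ to $0$ and moves to $\ell'$. A \emph{run} is a
finite sequence of consecutive transitions, and its \emph{duration} is
the sum of its delays. We write $q\reach{\A}q'$ if some run leads from
$q$ to $q'$.

We call $x_n$ a \emph{reference clock} if no edge resets it. This is a
standing assumption in~\cite{QSW17}. The size $|\A|$ is measured with
constants in binary. We let $N\geq1$ be the least bound on these
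constants, and put
\[ K=|\A|\cdot(2nN)^n \leq 2^{\poly(|\A|)}. \]

\subsection{Linear Arithmetic}

The first-order language $\LRZ$ has a real sort and an integer sort.
Terms of either sort are formed by addition and subtraction from
variables of that sort and from constants, which are rational and
integral respectively. The atomic formulas are inequalities between
terms of the same sort, and congruences between integer terms modulo a
constant. Formulas that use only the integer sort are called
\emph{Presburger formulas}.

A valuation $\nu$ is represented by the vectors $\floor{\nu}$ and
$\fract(\nu)$ of its integer and fractional parts.

\subsection{Definability of the Reachability Relation}

In the following, $z,z'$ are $n$-tuples of integer variables and
$r,r'$ are $n$-tuples of real variables.

\begin{theorem}\label{thm:main}
Let $\A$ be a timed automaton with $n$ clocks and let $\ell,\ell'$ be
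locations. One can compute in time $2^{\poly(|\A|)}$ an existential
$\LRZ$-formula $\varphi_{\ell,\ell'}(z,r,z',r')$ such that, for all
valuations $\nu,\nu'$, we have
$\tuple{\ell,\nu}\reach{\A}\tuple{\ell',\nu'}$ if and only if
\[ \tuple{\floor{\nu},\fract(\nu),\floor{\nu'},\fract(\nu')}
   \models\varphi_{\ell,\ell'}. \]
If $x_n$ is a reference clock, then the formula is quantifier-free.
\end{theorem}

It suffices to treat the case in which $x_n$ is a reference clock, and
we assume this from now on. For a general automaton, add a clock that
is neither tested nor reset. Then quantify its four variables
existentially, with integer parts in $\N$ and fractional parts in
$[0,1)$.

\section{Making the Endpoints Integral}\label{sec:round}

\subsection{Changing the Time Scale}

Regard the value of $x_n$ as the current time. The \emph{timestamps}
of a valuation $\nu$ are
\[ t_0=\nu_n, \qquad t_i=\nu_n-\nu_i \quad (1\leq i\leq n). \]
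Thus $\nu_i=t_0-t_i$, and $t_i$ is the (possibly negative) time at
which $x_i$ was zero. Valuations correspond bijectively to real tuples
$(t_0,\ldots,t_n)$ with $t_n=0$ and $t_i\leq t_0$ for all $i$.

Put $D=2n+2$, and let $D\A$ be $\A$ with every guard constant
multiplied by $D$. A \emph{retiming} is an increasing bijection
$f:\R\to\R$ such that
\[ f(0)=0 \quad\text{and}\quad f(s+1)=f(s)+D \ \text{ for all } s. \]
Applying $f$ to all timestamps defines a bijection $\nu\mapsto\nu^f$
on valuations, with $\nu^f_i=f(t_0)-f(t_i)$.

\begin{lemma}\label{lem:retime}
For every retiming $f$,
\[ \tuple{\ell,\nu}\reach{\A}\tuple{\ell',\nu'}
   \iff
   \tuple{\ell,\nu^f}\reach{D\A}\tuple{\ell',(\nu')^f}. \]
\end{lemma}
\begin{proof}
In terms of timestamps, a delay replaces $t_0$ by an arbitrary number
that is at least $t_0$, and a reset of $x_i$ (where $i\neq n$) copies
$t_0$ into $t_i$. Both kinds of operation are preserved by $f$ and by
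$f^{-1}$. For guards we have
\[ t_0\sim t_i+k \iff f(t_0)\sim f(t_i)+Dk, \]
that is, $\nu_i\sim k$ if and only if $\nu^f_i\sim Dk$. Hence
$\nu\mapsto\nu^f$ maps the transitions of $\A$ exactly onto those of
$D\A$.
\end{proof}

\subsection{Choosing the Time Scale}

Let $\nu$ and $\nu'$ have timestamps $t_0,\ldots,t_n$ and
$t'_0,\ldots,t'_n$. Picture $D$ metronomes of period $1$, one in phase
with each timestamp, and measure time by counting their beats.
Formally, define
\[ F(s)=\sum_{j=0}^n\big(\floor{s-t_j}+\floor{s-t'_j}\big) \]
and, for $1\leq i\leq n$,
\begin{equation}\label{eq:u}
 u_i=F(t_0)-F(t_i), \qquad u'_i=F(t'_0)-F(t'_i).
\end{equation}
Since $F$ is integer-valued and nondecreasing, $u,u'\in\N^n$.

\begin{proposition}\label{prop:round}
With $u,u'$ as in~\eqref{eq:u},
\[ \tuple{\ell,\nu}\reach{\A}\tuple{\ell',\nu'}
   \iff
   \tuple{\ell,u}\reach{D\A}\tuple{\ell',u'}. \]
\end{proposition}
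\begin{proof}
Let $S=\{t_0,\ldots,t_n,t'_0,\ldots,t'_n\}+\Z$, a discrete periodic set
containing $0$. At each point of $S$ some summand of $F$ jumps, so $F$
is strictly increasing on $S$. Moreover $F(s+1)=F(s)+D$. Interpolating
$F-F(0)$ linearly between consecutive points of $S$ therefore gives a
retiming $f$. It satisfies $\nu^f=u$ and $(\nu')^f=u'$, so
Lemma~\ref{lem:retime} applies.
\end{proof}

Note that $D\A$ still runs in dense time: the intermediate
configurations need not be integral.

\begin{example}
Let $n=2$, so that $D=6$, and let $\A$ have one edge, with guard
$x_1=1$ and resetting $x_1$. Waiting $0.4$, taking the edge, and
waiting $1.2$ leads from $\nu=(0.6,0.1)$ to $\nu'=(1.2,1.7)$. The
timestamps are $(0.1,-0.5,0)$ and $(1.7,0.5,0)$, and
\[ \begin{array}{c|rrrrr}
   s    & -0.5 & 0  & 0.1 & 0.5 & 1.7\\ \hline
   F(s) & -7   & -4 & -3  & -1  & 6
   \end{array} \]
Thus $u=(4,1)$ and $u'=(7,10)$. In $6\A$ the guard is $x_1=6$, and the
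corresponding run waits $2$, takes the edge, and waits $7$.
\end{example}

\section{From the Region Graph to a Formula}\label{sec:int}

\subsection{Two Classical Facts}

Let $\B$ be any timed automaton with $h$ clocks and constants at most
$N$. Two configurations lie in the same \emph{region} if they have the
same location, satisfy the same constraints $x\sim k$ with $k\leq N$,
and order in the same way the fractional parts of the clocks whose
value is at most $N$. Write $[q]$ for the region of $q$. For each
transition from $q$ to $q'$, the \emph{region graph} has an arc from
$[q]$ to $[q']$, labelled by the edge taken or by ``delay''. Thus
every run projects to a path. (Paths are finite, may be empty, and may
repeat vertices.)

\begin{theorem}[{\cite{AD94}; see also~\cite[Ch.~11]{AILS07}}]
\label{thm:region}
The region graph of $\B$ can be computed in time polynomial in $|\B|$
and $(2hN)^h$. For every configuration $q$, every path starting in
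$[q]$ is the projection of a run starting in $q$.
\end{theorem}

The second fact is the usual description of unary regular
languages~\cite{Chrobak86,Martinez02,To09,Sawa13}. A short proof is
recalled in Appendix~\ref{app:unary}.

\begin{lemma}\label{lem:unary}
Given a finite directed graph with arc weights in $\{0,1\}$ and
vertices $p,p'$, one can compute in polynomial time a list of pairs
$(a,b)\in\N^2$ such that the set of weights of paths from $p$ to $p'$
is the union of the sets $a+b\N$.
\end{lemma}

The condition $w\in a+b\N$ needs no quantifier. It reads $w=a$ if
$b=0$, and $w\geq a\wedge w\equiv a\pmod b$ otherwise.

\subsection{Runs Between Integer Valuations}

\begin{proposition}\label{prop:int}
Given $\A$ with reference clock $x_n$ and locations $\ell,\ell'$, one
can compute in time $K^{O(n)}$ a quantifier-free Presburger formula
$\psi(u,u')$ that holds of $u,u'\in\N^n$ if and only if
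$\tuple{\ell,u}\reach{\A}\tuple{\ell',u'}$.
\end{proposition}
\begin{proof}
Form $\B$ from $\A$ by adding a clock $y$ and, at every location, a
self-loop with guard $y=1$ that resets only $y$. Call these loops
\emph{ticks}. Each tick lowers $y$ by exactly $1$, and nothing else
resets $y$. Hence:
\begin{itemize}
\item[$(*)$] If a run of $\B$ starts and ends with $y=0$, then its
  duration equals its number of ticks.
\end{itemize}
For regions $p,p'$ of $\B$ and a set $I$ of indices, consider the
paths from $p$ to $p'$ that reset no clock $x_i$ with $i\notin I$. Let
$W(p,p',I)$ be the set of their numbers of ticks. Deleting the
forbidden arcs and applying Lemma~\ref{lem:unary} gives a
quantifier-free formula for this set in time $K^{O(1)}$.

A \emph{skeleton} consists of distinct indices
$i_1,\ldots,i_m\in\{1,\ldots,n-1\}$, with $m\geq0$, and regions
$p_0,\ldots,p_{m+1}$. We require that $y=0$ in all these regions, that
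$x_{i_j}=0$ in $p_j$ for $1\leq j\leq m$, and that $p_{m+1}$ has
location $\ell'$. The intention is that $p_j$ is entered by the last
reset of $x_{i_j}$. The time remaining at $p_j$ should then be $v_j$,
where
\[ v_0=u'_n-u_n,\quad v_j=u'_{i_j}\ \ (1\leq j\leq m),\quad
   v_{m+1}=0. \]
Let $\psi$ be the disjunction, over all skeletons, of the conjunction
of the following conditions:
\begin{itemize}
\item[(a)] $\tuple{\ell,(u,0)}\in p_0$, where $0$ is the value of $y$;
\item[(b)] $v_j-v_{j+1}\in W(p_j,p_{j+1},\{i_{j+1},\ldots,i_m\})$ for
  all $0\leq j\leq m$;
\item[(c)] $u'_i=u_i+v_0$ for all $i\notin\{i_1,\ldots,i_m\}$.
\end{itemize}
As $u$ is integral, (a) is either false or a conjunction of
constraints $u_i=k$ and $u_i>N$. There are $K^{O(n)}$ skeletons, so
$\psi$ has the required form and is computable in the required time.
It remains to check that it is correct.

Suppose that (a)--(c) hold for some skeleton. Concatenate paths
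witnessing (b). By (a) and Theorem~\ref{thm:region}, the result is the
projection of a run of $\B$ from $\tuple{\ell,(u,0)}$. Let $q_j\in p_j$
be its configurations at the ends of the pieces. By $(*)$, the time
from $q_j$ to the end of the run is $v_j$. For $1\leq j\leq m$, the
clock $x_{i_j}$ is zero in $q_j$ and is not reset afterwards, so its
final value is $v_j=u'_{i_j}$. Any other clock $x_i$ is never reset,
so its final value is $u_i+v_0=u'_i$. Erasing $y$ and the ticks gives
$\tuple{\ell,u}\reach{\A}\tuple{\ell',u'}$.

Conversely, take a run of $\A$ from $\tuple{\ell,u}$ to
$\tuple{\ell',u'}$, and measure time from its start. Its duration is
the integer $v_0$. Splitting delays where necessary, insert a tick as
soon as each of the times $1,\ldots,v_0$ is reached. This gives a run
of $\B$ in which $y=0$ at both ends and whenever an edge of $\A$ is
taken at an integer time. List the clocks of $\A$ that are reset as
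$x_{i_1},\ldots,x_{i_m}$, in the order of their last resets, breaking
ties arbitrarily. Let $q_j$ be the configuration just after the last
reset of $x_{i_j}$, and let $q_0,q_{m+1}$ be the first and last
configurations. Then $q_j$ occurs at the integer time $v_0-v_j$, so the
indices $i_j$ and the regions $p_j=[q_j]$ form a skeleton. Conditions
(a) and (c) clearly hold. After $q_j$ the only clocks of $\A$ that are
reset are among $x_{i_{j+1}},\ldots,x_{i_m}$, so $(*)$ gives (b).
\end{proof}

\subsection{Reachability Formula}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi$ be the formula of Proposition~\ref{prop:int} for $D\A$. By
Proposition~\ref{prop:round}, we only have to
substitute~\eqref{eq:u} into $\psi$.

List the timestamps of $\nu$ and $\nu'$ as $s_1,\ldots,s_D$. Each has
the form $(z_n-z_i)+(r_n-r_i)$ or $(z'_n-z'_i)+(r'_n-r'_i)$, where
variables with index $0$ stand for $0$. Thus $s_a-s_b=Z_{ab}+R_{ab}$
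for an integer term $Z_{ab}$ and a real term $R_{ab}$ with value in
$(-2,2)$, and
\[ F(s_a)=\sum_{b=1}^D\big(Z_{ab}+\floor{R_{ab}}\big). \]
For a matrix $c\in\{-2,-1,0,1\}^{D\times D}$, replace each
$\floor{R_{ab}}$ by $c_{ab}$. This turns~\eqref{eq:u} into tuples
$U_c,U'_c$ of integer terms. Define
\[ \varphi_{\ell,\ell'}=\bigvee_c\Big(\psi(U_c,U'_c)\wedge
   \bigwedge_{a,b}c_{ab}\leq R_{ab}<c_{ab}+1\Big). \]
Given $\nu,\nu'$, exactly one matrix $c$ satisfies the inequalities,
and for this matrix $U_c,U'_c$ evaluate to $u,u'$. Hence the formula
is correct, and it is quantifier-free. Passing from $\A$ to $D\A$
increases $K$ only polynomially, so the construction takes time
$4^{D^2}K^{O(n)}\leq2^{\poly(|\A|)}$.
\end{proof}

\section{Conclusion}

For a timed automaton with $n$ clocks, including a reference clock,
reachability between real valuations reduces to reachability between
integer valuations once the constants are multiplied by $2n+2$. The
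ordinary region graph then suffices to define the relation. In the
resulting formula the atoms of real sort depend only on $n$; the edges
of the automaton enter solely through the Presburger formula $\psi$.
Since the reduction uses nothing but invariance under retiming, it
would be interesting to try it on richer models, such as timed
pushdown automata.

\appendices

\section{Proof of Lemma~\ref{lem:unary}}\label{app:unary}

This is a standard pumping argument; compare~\cite{Sawa13}. Let the
graph have $V$ vertices. List the pairs $(a,b)$ with $0\leq a<2V^2$ and
$0\leq b\leq V$ for which some vertex lies both on a path of weight $a$
from $p$ to $p'$ and on a closed path of weight $b$. They can be found
in polynomial time by searching the product of the graph with a
counter bounded by $2V^2$. Repeating the closed path realises every
weight in $a+b\N$.

Conversely, take a path of weight $w$ from $p$ to $p'$. If $w<V$, then
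$(w,0)$ is listed. Otherwise, two of the vertices at which the path
first attains the weights $0,1,\ldots,V$ coincide. So it visits a
vertex $s$ that lies on a closed path of some weight $b$ with
$1\leq b\leq V$. Among the paths from $p$ to $p'$ through $s$ whose
weight is congruent to $w$ modulo $b$, choose one of least weight $a$.
Then $w\in a+b\N$. Split this path at a visit to $s$. If either part
had weight at least $Vb$, then two of the vertices at which that part
first attains the weights $0,b,\ldots,Vb$ would coincide. Removing the
portion between them would contradict minimality. Hence
$a<2Vb\leq 2V^2$, and $(a,b)$ is listed.\hfill$\square$

\section{A Finer Time Bound}\label{app:time}

The appendix of~\cite{QSW17} gives a bound that is polynomial in the
number of locations. This is not needed for Theorem~\ref{thm:main},
but our construction yields it too if existential quantifiers are
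allowed.

In the proof of Proposition~\ref{prop:int}, fix the indices
$i_1,\ldots,i_m$, for which there are at most $n!\leq K$ choices. The
remaining disjunction has the form
\[ \bigvee_{p_0,\ldots,p_{m+1}}\ \bigwedge_{j=0}^m
   \chi_j^{p_j,p_{j+1}}(u,u'), \]
because each requirement on a skeleton, and each conjunct of (a)--(c),
involves at most two consecutive regions. After numbering the regions,
we can write this as
\[ \exists e_0\ldots\exists e_{m+1}\bigwedge_{j=0}^m\bigvee_{p,p'}
   \big(e_j=p\wedge e_{j+1}=p'\wedge\chi_j^{p,p'}\big). \]
This gives an existential formula $\psi$ in time $K^{O(1)}$. Since
$\psi$ occurs only positively in $\varphi_{\ell,\ell'}$, we obtain an
existential formula for the reachability relation in time
\[ 4^{D^2}K^{O(1)}=2^{O(n^2)}\cdot\poly(|\A|,N^n). \]

\end{document}
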